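# The Price of Unknown Non-stationarity in Online Non-stochastic Control with Partial Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dynamic regret in online control when the learner receives partial observations and bandit costs, and is not told the path length $P_T$ of the comparator. For linear systems, Yan, Zhao and Zhou (2023) gave two incomparable algorithms. One pays a factor $\sqrt{1+P_T}$, and the other pays an additive $T^{5/6}$. In bandit problems without state, penalties of this kind are now known to be removable. We prove that they cannot be removed in the control of general systems, and we determine them up to logarithmic factors.

The plant may be unknown, nonlinear and time-varying. We assume that costs are bounded and that the comparator recovers from any state at bounded cost. For every budget on the static regret, we give one algorithm and a matching lower bound at every path length. In particular, among algorithms with the optimal static regret $\widetilde O(T^{2/3})$, the best possible dynamic regret is

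$$\widetilde\Theta\Big(\min\big\{T^{2/3}(1+P_T)^{1/2},\ \ T^{2/3}(1+P_T)^{1/3}+T^{5/6}\big\}\Big).$$

Moreover, a bound $\widetilde O(T^{2/3}(1+P_T)^{1/3}+T^\alpha)$ can hold for all $P_T$ if and only if $\alpha\ge4/5$. These results hold for finite pools of controllers and for continuous, nonconvex policy classes whose costs are analytic near the comparator.

**Keywords:** online non-stochastic control, partial feedback, dynamic regret, online ensemble, Pareto frontier

## 1 Introduction

A learner that controls a system also changes that system by experimenting on it. Online non-stochastic control (Agarwal et al., 2019) accounts for this by comparing the learner with the trajectory that a reference policy would have produced. We consider a general plant

$$x_{t+1}=f_t(x_t,u_t),\qquad y_t=h_t(x_t).\tag{1.1}$$

The learner sees the observation $y_t$, chooses the action $u_t$, and is told only the number $c_t(x_t,u_t)$. When conditions change, the reference should be a sequence of policies $\pi_{1:T}$. If this sequence generates the trajectory $(x_t^*,u_t^*)$, the *dynamic regret* is

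$$\text{D-Reg}(\pi_{1:T})=\sum_{t=1}^Tc_t(x_t,u_t)-\sum_{t=1}^Tc_t(x_t^*,u_t^*).\tag{1.2}$$

Its size depends on the path length $P_T=\sum_{t\ge2}d(\pi_{t-1},\pi_t)$. We write $S=1+P_T$. The case $S=1$ is the *static regret*.

The right amount of exploration depends on $S$, which is unknown in practice. Yan et al. (2023) addressed this for stable linear systems with convex costs. Their weighted-combination algorithm has regret $\widetilde O(T^{3/4}S^{1/2})$. Their selection algorithm uses the Bandits-over-Bandits mechanism of Cheung et al. (2019) and has regret $\widetilde O(T^{3/4}S^{1/4}+T^{5/6})$. They tested both on nonlinear and time-varying plants. They also left optimality open, and named the unknown path length as the obstacle.

Results for bandits suggest that this obstacle should disappear. Optimal adaptation is possible in stochastic problems (Auer et al., 2019; Wei and Luo, 2021) and in oblivious adversarial multi-armed bandits (Zhang, 2026).

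We show that state changes the answer, even though the plant is fixed in advance. Suppose there are $K$ controllers, and joining the comparator from an arbitrary state costs at most $H$. Finding an $\varepsilon$-optimal controller once costs about

$$\Gamma(\varepsilon)=K(H+\varepsilon)/\varepsilon^2.\tag{1.3}$$

Let $R\le\varepsilon T$ be an attainable static regret. Up to logarithms, we prove that it is compatible with dynamic regret $\varepsilon T$ if and only if

$$S\,\Gamma(\varepsilon)\le\varepsilon T\qquad\text{and}\qquad\min\{S,\varepsilon^{-2}\}\,\Gamma(\varepsilon)\le R.\tag{1.4}$$

The first condition is needed even when $S$ is known. The second is the price of not knowing it. The learner must either pay to relearn after all $S$ possible changes, or run $\varepsilon^{-2}$ separate experiments to find out whether relearning helps.

**Table 1.** Dynamic regret when $S$ is unknown. Logarithms and the dependence on $K$ and $H$ are omitted.

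| Reference | Setting | Static regret | Dynamic regret |
|---|---|---|---|
| Yan et al. (2023) | known stable linear plant | $T^{3/4}$ | $T^{3/4}S^{1/2}$ |
| Yan et al. (2023) | stable linear plant | $T^{5/6}$ | $T^{3/4}S^{1/4}+T^{5/6}$ |
| Zhang (2026) | no state | $T^{1/2}$ | $\sqrt{ST}$ |
| This paper | general plant, $H\ge1$ | $T^{2/3}$ | $\min\{T^{2/3}S^{1/2},\ T^{2/3}S^{1/3}+T^{5/6}\}$ |
| This paper | general plant, $H\ge1$ | $T^{4/5}$ | $T^{2/3}S^{1/3}+T^{4/5}$ |
| This paper | general plant, $H=0$ | $T^{1/2}$ | $\min\{S\sqrt T,\ \sqrt{ST}+T^{5/6}\}$ |
| This paper | general plant, $H=0$ | $T^{3/4}$ | $\sqrt{ST}+T^{3/4}$ |

Our contributions are the following.

- We give an ensemble method that attains (1.4) for all path lengths at once (Theorem 1). It uses its base learners as black boxes and needs no model of the plant.
- We prove a matching lower bound in all of $T,S,K,H$ and $R$ (Theorem 3). The last four rows of Table 1 are therefore Pareto optimal. To our knowledge, this is the first proof that the additive term of Bandits-over-Bandits can be necessary.
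- We obtain the same frontier for continuous analytic policy classes, without convexity (Theorem 2). In the known linear model of Yan et al. (2023) with quadratic costs, one algorithm then has a rate in $T$ and $P_T$ that dominates both of theirs.

Section 2 reviews related work and Section 3 defines the problem. Section 4 gives the method, Section 5 gives the lower bound, and Section 6 concludes. Proofs are in Appendix A and standard tools are in Appendix B.

## 2 Related Work

**Online Non-stochastic Control.** The linear model of Agarwal et al. (2019) has been extended to partial observations (Simchowitz et al., 2020), bandit costs (Cassel and Koren, 2020; Gradu et al., 2020; Sun and Lu, 2024), and dynamic regret (Zhao et al., 2022). Yan et al. (2023) combined all three.

Beyond this model, Minasyan et al. (2021) obtained a nonparametric rate against state feedback in unknown time-varying linear systems. Lin et al. (2023) bounded a local regret for nonconvex policy selection. Li et al. (2023) obtained static regret $\widetilde O(K^{1/3}T^{2/3})$ for a pool of controllers on a nonlinear plant. They also handle candidates with unbounded costs, at an additive price, which we do not. Conditions under which a policy can recover from past mistakes go back to de Farias and Megiddo (2006) and Ryabko and Hutter (2008).

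**Bandits with Unknown Non-stationarity.** With $S$ known, Exp3.S has regret $\widetilde O(\sqrt{SKT})$ (Auer et al., 2002). Bandits-over-Bandits removes the need to know $S$ at an additive cost (Cheung et al., 2019; Liu et al., 2025). Marinov and Zimmert (2021) showed that optimal adaptation is impossible against an adaptive adversary when the comparator is evaluated on the realized losses. Zhang (2026) showed that it is possible against an oblivious adversary. Policy regret is covered by neither result: the plant reacts to the learner, but the comparator's costs are fixed in advance.

**Techniques.** The idea of paying for further exploration with negative regret appears in Qian and Wei (2026) and Zhang (2026). Randomized scheduling and statistical tests between learners appear in Wei and Luo (2021) and Pacchiano et al. (2022). Our lower bound uses the multi-scale random walk of Dekel et al. (2014). The new ingredients are the block lengths and test of Algorithm 1, and the pair of indistinguishable plants in Section 5.

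## 3 Preliminaries

### 3.1 Problem Setup

The initial state and the maps $f_t,h_t,c_t$ are fixed before play and are unknown. Disturbances are absorbed into these maps, and the state space is arbitrary. A policy maps observations to actions. Controllers with memory are covered by including their memory in the state and the observation.

We write $c_t$ for the learner's realized cost and $c_t^*=c_t(x_t^*,u_t^*)$ for the comparator's cost. The numbers $c_t^*$ are deterministic. The policy class carries a metric $d\le1$. For a set $A$ of rounds, $P_A$ denotes the path length of the subsequence $(\pi_t)_{t\in A}$. We put $\Lambda=\lfloor\log_2T\rfloor+1$.

### 3.2 Assumptions

A state is *reachable* at a given time if it can be produced by switching among policies of the class.

**Assumption 1 (Boundedness).** Every policy of the class has cost in $[0,1]$ at every reachable state.

Some further condition is necessary, since one irreversible mistake could otherwise cause linear regret. We place the condition on the comparator only. First consider a pool of $K\ge2$ policies with the discrete metric, so that $P_T$ counts switches.

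**Definition 1 (Recoverable comparator).** Let $H\ge0$ be an integer. A comparator is *$H$-recoverable* if the following holds on every interval $I$ on which it is constant. Running its policy throughout $I$, from any reachable state, costs at most $H+\sum_{t\in I}c_t^*$.

This holds for losses with memory $H$. It also holds, for some constant $H$, when the comparator is incrementally exponentially stable, states are bounded, and closed-loop costs are Lipschitz.

Next consider policies $\pi_\theta$ indexed by $\theta\in[-1,2]^d$. Comparators take values in $[0,1]^d$, and $\|\cdot\|$ denotes the maximum norm on parameters.

**Definition 2 (Analytic comparator).** Let $L\ge1$ and $0<r\le1$. A comparator $\theta_{1:T}$ is *$(L,r)$-analytic* if the following holds for every interval $I$ and every $\bar\theta\in[0,1]^d$ with $\max_{t\in I}\|\theta_t-\bar\theta\|\le r$. There are functions $F_t$, $t\in I$, that are holomorphic and bounded by $L$ on $\{\theta\in\mathbb C^d:\|\theta-\bar\theta\|<2r\}$, are real at real points, and satisfy:

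1. If a real $\theta$ with $\|\theta-\bar\theta\|\le r$ is played in rounds $t-k,\dots,t$ of $I$, from any reachable state, then $|c_t-F_t(\theta)|\le Le^{-k/L}$.
2. With $s=\min I$, we have $\sum_{t\in I}F_t(\theta_s)\le\sum_{t\in I}c_t^*+L(1+|I|P_I)$.

The next proposition gives a sufficient condition in terms of the dynamics.

**Proposition 1.** *Suppose all reachable states lie in a fixed ball of $\mathbb R^{d_x}$. Suppose the maps*

$$(x,\theta)\mapsto f_t(x,\pi_\theta(h_t(x))),\qquad(x,\theta)\mapsto c_t(x,\pi_\theta(h_t(x)))$$

*are holomorphic and bounded on a complex neighborhood of each compact real set, uniformly in $t$. Suppose that, for some fixed $w$, every composition of $w$ consecutive closed-loop maps of the comparator is $\frac14$-Lipschitz. Then the comparator is $(L,r)$-analytic, with $L$ and $r$ independent of $T$.*

This covers nonlinear, time-varying plants with nonconvex costs. It also covers a known stable linear system with quadratic costs and disturbance-response policies of fixed length, after rescaling. In that case we take the recent values of Nature's $y$ as the observation, and the closed loop is affine with the stable system matrix.

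The learner knows $T$, and either $(K,H)$ or $(d,L,r)$. We call a comparator *admissible* if it satisfies the relevant definition.

## 4 Our Method

Section 4.1 states what we need from a learner with a fixed accuracy, and Section 4.2 constructs such learners. Section 4.3 combines them. Section 4.4 gives the resulting guarantees for control.

### 4.1 Reduction to Online Learning

Let $G\ge1$, and let $\Gamma:(0,1]\to[1,\infty)$ be nonincreasing.

**Definition 3 (Base learner).** A *$(G,\Gamma)$-learner* takes an accuracy $\varepsilon\in[1/T,1]$ that is a power of two. It works in batches of $\tau$ consecutive rounds, where $\tau\le\varepsilon\Gamma(\varepsilon)$ is an integer power of two. Whether it receives a batch is decided from the past and independent randomness. Other policies may be played between its batches.

Let $A$ be the set of rounds it receives. For each admissible comparator, with probability at least $1-T^{-3}$,

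$$\sum_{s\in A,\ s\le t}(c_s-c_s^*)\le G\big(\varepsilon|A|+(1+P_A)\Gamma(\varepsilon)\big)\qquad\text{for all }t.\tag{4.1}$$

If $S$ were known, we would use one such learner and choose $\varepsilon$ to balance $\varepsilon T$ against $S\Gamma(\varepsilon)$.

### 4.2 Base Algorithms

**Finite pools.** We use mini-batching (Arora et al., 2012). Let $\tau$ be the smallest power of two that is at least $1+H/\varepsilon$. Choose one policy per batch with Exp3-SIX (Neu, 2015; see Lemma 4), and report the average cost of the batch as its loss.

**Lemma 1.** *For $H$-recoverable comparators, this is a $(G,\Gamma)$-learner with $\Gamma$ as in (1.3) and $G=O(\log(KT))$.*

**Analytic classes.** Polynomial interpolation makes the cost linear in a small number of features. We run gradient descent on these features, with explicit exploration as in Awerbuch and Kleinberg (2008). Interpolation is valid only near the comparator, so a bandit algorithm chooses among local learners using their actual costs.

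Let $\tau=1/\varepsilon$, and choose $m=O(\log T)$ with $2^{-m}\le1/T$ and $Le^{-m/L}\le1/T$. If $\tau\le m$, play arbitrarily.

Otherwise choose $Q=O(1/r)^d$ centers in $[0,1]^d$ so that every point of $[0,1]^d$ is within $r/2$ of a center. Around each center take the cube of radius $r$. In cube $a$, take the $N=(m+1)^d$ tensor Chebyshev nodes, and let $\phi_a(\theta)\in\mathbb R^N$ be the vector of Lagrange basis polynomials. Maintain a point $w_a$ in the convex hull $\mathcal K_a$ of the image of the cube under $\phi_a$.

In each batch:

1. For every cube $a$, draw a point $\hat\theta_a$ in that cube with $\mathbb E\,\phi_a(\hat\theta_a)=w_a$.
2. Independently and uniformly, draw a cube $a'$, a node $i$ of that cube, and a round $s$ among the last $\tau-m$ rounds of the batch.
3. Select a cube $a$ with Exp3-SIX. Play $\hat\theta_a$, except that node $i$ of cube $a'$ is played in rounds $s-m,\dots,s$.
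4. Report the average cost of the batch to Exp3-SIX. Replace $w_{a'}$ by the projection of $w_{a'}-\varepsilon QNc_se_i$ onto $\mathcal K_{a'}$.

**Lemma 2.** *For $(L,r)$-analytic comparators, this is a $(G,\Gamma)$-learner with $\Gamma(\varepsilon)=\varepsilon^{-2}$ and $G=C_{d,L,r}\Lambda^{O(d)}$.*

### 4.3 Meta Algorithm: Randomized Trials

The meta algorithm gives most rounds to a slow learner, and gives occasional blocks to faster learners. It compares each faster learner's blocks with a random sample of blocks played by the slower ones. When a faster learner wins clearly, the exploration budget doubles.

We take $T$ and $R\le T$ to be powers of two. This can be arranged by adding rounds of zero cost and increasing $R$ by at most a factor of four.

**Algorithm 1.** The input is a budget $R$ and a $(G,\Gamma)$-learner. For $B=R,2R,4R,\dots,T$, run the following *epoch*, stopping when the horizon is reached.

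1. For each *level* $j=0,\dots,\log_2(T/B)$, set
$$\varepsilon_j=2^jB/T,\qquad\Delta_j=B\varepsilon_j,\qquad q_j=2^{-j-1}.$$
Start a fresh base learner with accuracy $\varepsilon_j$. Cut the remaining rounds into consecutive *$j$-blocks* of length $\Delta_j$.
2. Process blocks when they begin, with higher levels first. A $j$-block with $j\ge1$ is *free* if it is not inside a trial block of a higher level. Label a free block *trial* with probability $q_j$ and *reference* with probability $q_j$. Otherwise leave it unlabeled.
3. Level $j\ge1$ plays its trial blocks, and level $0$ plays all other rounds. Reference labels do not affect who plays.
4. Let $Z_j$ be the cost so far in reference $j$-blocks minus the cost so far in trial $j$-blocks. End the epoch after the first round in which some $Z_j\ge30G\Lambda^2B$.

Let $\varepsilon_\star(S,R)$ be the infimum of all $\varepsilon\in(0,1]$ satisfying (1.4). If there are none, set $\varepsilon_\star(S,R)=1$.

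**Theorem 1.** *Suppose $\Gamma(R/T)\le R$. For every admissible comparator, Algorithm 1 satisfies*

$$\mathbb E[\text{D-Reg}]=O\Big(G\Lambda^3\big(R+T\varepsilon_\star(1+P_T,R)\big)\Big).$$

*In particular, its static regret is $O(G\Lambda^3R)$.*

The hypothesis says that $R$ is at least the static rate of the base learner.

**Remark 1.** The length $\Delta_j$ is the largest, up to constants, for which the sampling error of $Z_j$ is of order $B$. Level $j$ then receives about $\varepsilon_j^{-2}$ blocks. Apart from changes inside those blocks, it relearns at most once per change and at most once per block. This gives the minimum in (1.4). Its two branches play the roles of the two algorithms of Yan et al. (2023).

### 4.4 Back to Online Non-stochastic Control

Substituting Lemmas 1 and 2 into Theorem 1 and solving (1.4) gives the following.

**Theorem 2.** *Under Assumption 1, Algorithm 1 has the following expected dynamic regret for all $S=1+P_T$ simultaneously.*

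*(a) For $H$-recoverable comparators with $H\ge1$, if $R\ge(2KH)^{1/3}T^{2/3}$:*

$$\widetilde O\left(R+(KHS)^{1/3}T^{2/3}+T\min\left\{\Big(\frac{KHS}{R}\Big)^{1/2},\Big(\frac{KH}{R}\Big)^{1/4}\right\}\right).$$

*(b) For $0$-recoverable comparators, if $R\ge\sqrt{KT}$:*

$$\widetilde O\left(R+\sqrt{KST}+T\min\left\{\frac{KS}{R},\Big(\frac KR\Big)^{1/3}\right\}\right).$$

*(c) For $(L,r)$-analytic comparators with fixed $d,L,r$, if $R\ge T^{2/3}$:*

$$\widetilde O\Big(R+S^{1/3}T^{2/3}+T\min\big\{(S/R)^{1/2},R^{-1/4}\big\}\Big).$$

## 5 Lower Bound

The term $R$ in Theorem 2 is the chosen static regret. We now show that every other term is necessary.

**Theorem 3.** *There are absolute constants $c,T_0>0$ with the following property. Let $K\ge2$, $H\ge0$ and $S\ge1$ be integers, let $R\ge1$, and let $T\ge\max\{T_0,2H+2\}$. Take the actions to be $\{1,\dots,K\}$ and the pool to be the constant policies.*

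*Suppose an algorithm has expected regret at most $R$ against every static $H$-recoverable comparator, on every plant. Then there are a plant and an $H$-recoverable comparator with $1+P_T\le S$ for which*

$$\mathbb E[\text{D-Reg}]\ge c\,T\varepsilon_\star(S,R)/\Lambda^4,$$

*where $\Gamma$ is given by (1.3). The bound for $K=2$ and $H=1$ also holds for a class with $(1,\frac18)$-analytic comparators.*

The proof uses two plants. In both, a hidden action sometimes carries a discount, and repeated testing wears that action before the learner can identify it.

- In plant $\mathsf A$, wear removes the discount. Testing is wasted, and small static regret forbids doing much of it.
- In plant $\mathsf B$, wear extends the discount to all actions. A changing comparator always receives the discount, so a learner that rarely tests falls behind.

At every state, the cost differences between actions are identical in the two plants. They differ only by a common shift, which is hidden in background fluctuations.

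**Corollary 1.** *Fix $K\ge2$ and $H$.*

1. *If $H\ge1$, the best dynamic regret among algorithms with static regret $\widetilde O(T^{2/3})$ is $\widetilde\Theta(\min\{T^{2/3}S^{1/2},\ T^{2/3}S^{1/3}+T^{5/6}\})$ for $1\le S\le T$.*
2. *If $H\ge1$, regret $\widetilde O(T^{2/3}S^{1/3}+T^\alpha)$ is attainable for all $S$ if and only if $\alpha\ge4/5$.*
3. *If $H=0$, regret $\widetilde O(\sqrt{ST}+T^\alpha)$ is attainable for all $S$ if and only if $\alpha\ge3/4$.*

*The first two statements also hold in the worst case over analytic classes.*

**Remark 2.** The dynamics of the hard plants are deterministic, and the learner may know them and observe the whole state. Only the costs are unknown. The essential feature is that the plant remembers the learner's experiments, although the comparator's cost does not depend on that memory.

## 6 Conclusion

We determined the price of unknown non-stationarity in bandit control of general plants, up to logarithmic factors. Both the square-root dependence on the path length and the additive $T^{5/6}$ term are necessary for an algorithm with optimal static regret.

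The lower bound uses a plant with long memory and nonconvex costs. It does not show that the same price is necessary for stable linear systems with convex costs. Our learner for continuous classes also has exponential dependence on $d$. A natural next question is how the frontier changes when the memory of every policy is bounded.

## Appendix A. Analysis

### A.1 Proof of Proposition 1

Let $\mathcal X$ be the ball of reachable states. Consider at most $w$ consecutive rounds, started from $x$ and played with parameters $\theta_t+v_t$. Let $\Phi(x,v)$ be the final state.

For $x\in\mathcal X$ and $v=0$, the trajectory stays in a fixed bounded set. By Cauchy's estimates, the one-step maps are Lipschitz on a complex neighborhood of that set. Induction over the rounds shows that $\Phi$ and the costs are holomorphic and bounded on a neighborhood of $\mathcal X\times\{0\}$ of constant radius. Their first and second derivatives are bounded on a smaller neighborhood.

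For exactly $w$ rounds, $\|\partial_x\Phi\|\le\frac14$ on $\mathcal X\times\{0\}$. Hence there are constants $C,r_0$ such that, on the convex set

$$\{\operatorname{dist}(x,\mathcal X)<r_0,\ \max_t\|v_t\|<r_0\},$$

all these maps are $C$-Lipschitz and the $w$-step maps are $\frac12$-Lipschitz in $x$.

Given $I$ and $\bar\theta$, let $F_t(\theta)$ be the cost in round $t$ when $\theta$ is played from the comparator's state at time $s=\min I$. Put $\mu=\max_{t\in I}\|\theta-\theta_t\|\le3r$. Over $w$ rounds, a distance $e$ from the comparator's trajectory becomes at most $e/2+C\mu$. The distance is therefore $O(\mu)$ at all times. For small enough $r$, the trajectory stays in the set above, so $F_t$ is holomorphic and bounded.

Property 1 follows from the $\frac12$-contraction. For $\theta=\theta_s$ we have $\mu\le P_I$, which gives property 2. ∎

### A.2 Proof of Lemma 1

Since $K\ge2$, we have $\tau\le2(1+H/\varepsilon)\le\varepsilon\Gamma(\varepsilon)$.

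Let $\ell_b(a)$ be the average cost that policy $a$ would incur in batch $b$ from the current state. Let $a_b^*$ be the comparator's policy at the start of that batch. Both are determined before the learner selects. The sequence $a_b^*$ has at most $P_A$ changes.

At most $P_A$ batches contain a switch of the comparator. In every other batch, $\tau\ell_b(a_b^*)$ exceeds the comparator's cost by at most $H$. Apply Lemma 4 to the $n\le|A|/\tau$ batches completed by time $t$, and allow $\tau$ for an incomplete batch. The regret is at most

$$\tau\Big(2\varepsilon n+C(1+P_A)\frac{K\log(KT)}{\varepsilon}\Big)+Hn+\tau(1+P_A).$$

Now use $H\le\varepsilon\tau$ and $\tau K/\varepsilon\le2\Gamma(\varepsilon)$. ∎

### A.3 Proof of Lemma 2

In this proof, $\lesssim$ hides factors $C_{d,L,r}\Lambda^{O(d)}$. If $\tau\le m$, the regret is at most $|A|\le m\varepsilon|A|$. So assume $\tau>m$.

**Interpolation.** On $[-1,1]$, the Lagrange polynomials at the zeros $z_i$ of the Chebyshev polynomial $\mathsf T_{m+1}$ are

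$$l_i(x)=\frac1{m+1}\Big(1+2\sum_{k=1}^m\mathsf T_k(z_i)\mathsf T_k(x)\Big).$$

Thus $|l_i|\le2$ and $|l_i'|\le2m^2$. It follows that $\|\phi_a\|_1\le2^dN$ on cube $a$, and that the Lipschitz constant of $\phi_a$ there is $\lesssim1$.

Suppose $F$ is holomorphic and bounded by $L$ on the polydisc of radius $2r$ about the center. By Cauchy's estimate along complex lines, its Taylor polynomial of total degree $m$ has error at most $L2^{-m}$ on the cube. Interpolation reproduces this polynomial. The interpolation error of $F$ is therefore at most $(1+2^dN)L2^{-m}\lesssim1/T$.

**Segments.** Split $A$ greedily into segments on which the comparator stays within $r/2$ of its first value. There are at most $1+2P_A/r$ segments. Assign to each segment a center within $r/2$ of that first value. The comparator stays in the corresponding cube throughout the segment.

Let $a_b^*$ be the cube assigned at the start of batch $b$, and let $\theta_b^*$ be the comparator's value then. These are determined before the batch is played. Batches that meet more than one segment cost $\lesssim\tau P_A$ in total. Call the other batches *clean*.

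**One clean batch.** Apply Definition 2 to the batch and its center. Let $\bar F_b$ be the average of $F_t$ over the last $\tau-m$ rounds, and let $g_b$ be the vector of its values at the nodes. Write $\phi,w_b,\hat\theta_b$ for the objects belonging to cube $a_b^*$, and $P_b$ for the path length inside the batch.

By property 1, selecting $a_b^*$ would cost at most $\tau\bar F_b(\hat\theta_b)+O(m)$. By property 2, the comparator's cost is at least $\tau\bar F_b(\theta_b^*)-O(m+\tau P_b)$. By the interpolation bound, the difference is at most

$$\tau\langle g_b,\phi(\hat\theta_b)-\phi(\theta_b^*)\rangle\tag{A.1}$$

plus a term $\lesssim1+\tau P_b$.

The gradient estimate for this cube is $\hat g_b=QNc_se_i\mathbf 1\{a'=a_b^*\}$. By property 1, each coordinate of its conditional mean is within $1/T$ of the corresponding coordinate of $g_b$.

**Summation.** Consider the first $n$ batches. Lemma 5, applied on each segment, gives

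$$\sum_{b\text{ clean}}\langle\hat g_b,w_b-\phi(\theta_b^*)\rangle\lesssim\varepsilon n+(1+P_A)/\varepsilon.$$

Replace $\hat g_b$ by $g_b$, and then $w_b$ by $\phi(\hat\theta_b)$. By Azuma's inequality, this changes the sum by $\lesssim\sqrt n\le\varepsilon n+1/\varepsilon$. The bound holds for all $n$ with probability at least $1-T^{-3}/2$.

Steps 1 and 2 precede the selection of a cube, so the loss of every cube is determined before Exp3-SIX selects. By Lemma 4, its regret against $(a_b^*)$ is also $\lesssim\varepsilon n+(1+P_A)/\varepsilon$.

Multiply these bounds by $\tau=1/\varepsilon$, use (A.1), and allow $\tau$ for an incomplete batch. The regret is $\lesssim n+(1+P_A)\varepsilon^{-2}$, and $n\le\varepsilon|A|$. ∎

### A.4 Proof of Theorem 1

The batch length of level $j$ is at most $\varepsilon_j\Gamma(\varepsilon_j)\le\varepsilon_jR\le\Delta_j$. Both lengths are powers of two, so batches tile blocks. There are at most $\Lambda$ epochs, each with at most $\Lambda$ levels. Put $\kappa=6G\Lambda$, so that the test threshold is $5\Lambda\kappa B$.

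Fix an epoch and condition on its start. Imagine that it continues to round $T$ with the test ignored. We prove bounds at all times in this continuation, so they also hold when the epoch actually ends.

Let $D_j$ be the sum of $c_t-c_t^*$ over the rounds played so far by level $j$. Let $D_{<j}=\sum_{i<j}D_i$.

**Step 1: Regret of each level.** For $j\ge1$, the number of trial $j$-blocks is dominated by a binomial variable with mean $q_jT/\Delta_j=\varepsilon_j^{-2}/2$. By a Chernoff bound, it is at most $3\Lambda\varepsilon_j^{-2}$, except with probability $T^{-3}$. The set $A_j$ of rounds played by level $j$ then satisfies $\varepsilon_j|A_j|\le3\Lambda B$. Also $\varepsilon_0|A_0|\le B$.

Let $Y_j$ be the total path length inside the trial $j$-blocks. Then $\mathbb EY_j\le q_jS$. The triangle inequality and $d\le1$ give

$$1+P_{A_j}\le\min\{S,\ 3\Lambda\varepsilon_j^{-2}+Y_j\}.$$

Consequently, (4.1) yields

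$$D_j\le G\big(3\Lambda B+S\Gamma(\varepsilon_j)\big)\qquad(j\ge0),\tag{A.2}$$

$$D_j\le3G\Lambda\big(B+\min\{S,\varepsilon_j^{-2}\}\Gamma(\varepsilon_j)\big)+GY_j\Gamma(\varepsilon_j)\qquad(j\ge1).\tag{A.3}$$

**Step 2: What the test measures.** Put $\beta_j=q_j/(1-q_j)$. We claim that, except with probability $T^{-3}$, at all times

$$\big|Z_j-(\beta_jD_{<j}-D_j)\big|\le\kappa B.\tag{A.4}$$

The levels below $j$ play exactly the free $j$-blocks that are not trials. Let $C$ and $C^*$ be the learner's and comparator's costs in a free $j$-block. Over this block, the expression inside the absolute value changes by

$$\xi=\begin{cases}-C^*&\text{in a trial block},\\(1-\beta_j)C+\beta_jC^*&\text{in a reference block},\\\beta_j(C^*-C)&\text{in an unlabeled block}.\end{cases}$$

The value $C^*$ does not depend on the label. The conditional law of $C$ is the same in the last two cases. Since $(1-q_j)\beta_j=q_j$, the conditional mean of $\xi$ is zero.

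Moreover, $|\xi|\le\Delta_j\le B$, and its conditional variance is at most $(2q_j+\beta_j^2)\Delta_j^2\le3q_j\Delta_j^2$. The variances sum to at most $3q_j\Delta_jT=3B^2/2$. Lemma 6 bounds all partial sums by $5\Lambda B$, except with probability $T^{-3}$. An incomplete block adds at most $B$. This proves (A.4).

The failure events of all epochs together contribute $O(1)$ to the expected regret. We assume from now on that none occurs.

Let $\varepsilon$ be the smallest power of two with $\varepsilon\ge R/T$ and $\varepsilon>\varepsilon_\star(S,R)$. If $\varepsilon>1$, the theorem is trivial. Otherwise (1.4) holds at $\varepsilon$ and at every larger accuracy.

**Step 3: Epochs with $B<\varepsilon T$.** There is a level $j\ge1$ with $\varepsilon_j=\varepsilon$. For $i\ge j$, (A.3) and the second condition in (1.4) give

$$D_i\le\kappa B+GY_i\Gamma(\varepsilon).$$

At the end of the epoch, $Z_j\le5\Lambda\kappa B+1$. Hence (A.4) gives

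$$\beta_jD_{<j}\le8\Lambda\kappa B+GY_j\Gamma(\varepsilon).$$

Since $1/\beta_j\le1/q_j=2\varepsilon T/B$, the regret of the epoch is at most

$$17\Lambda\kappa\varepsilon T+G\Gamma(\varepsilon)\Big(Y_j/q_j+\sum_{i\ge j}Y_i\Big).$$

The last term is nonnegative and has expectation at most $2GS\Gamma(\varepsilon)\le2G\varepsilon T$. All these epochs together contribute $O(G\Lambda^3\varepsilon T)$.

**Step 4: Epochs with $B\ge\varepsilon T$.** Now $S\Gamma(\varepsilon_j)\le S\Gamma(\varepsilon)\le B$ for every $j$. By (A.2), every $D_j\le\kappa B$. The epoch therefore has regret at most $\Lambda\kappa B$.

If the test of level $j$ ends the epoch, then (A.4) gives

$$D_j\le\beta_jD_{<j}+\kappa B-5\Lambda\kappa B\le-3\Lambda\kappa B.$$

Such an epoch has regret at most $-2\Lambda\kappa B$. This cancels the upper bound for the next epoch, whose budget is $2B$.

Thus, if there are two or more epochs of this kind, their total regret is nonpositive. If there is only one, it has $B=\varepsilon T$ and regret at most $\Lambda\kappa\varepsilon T$.

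Finally, $\varepsilon T\le2(R+T\varepsilon_\star)$, which proves the first claim. For $S=1$, the accuracy $R/T$ satisfies (1.4), which proves the second. ∎

### A.5 Proof of Theorem 3

Fix $\varepsilon\le1/8$, and set

$$\sigma=\frac1{20\Lambda},\qquad M=\Big\lfloor\frac{10^{-8}}{\varepsilon^2\Lambda^4}\Big\rfloor,\qquad\delta=T^{-5}.$$

We will choose $\varepsilon$ so that $M\ge12$.

**Dynamics.** Time is divided into *phases*. Each has $H$ warm-up rounds of zero cost, followed by $n$ active rounds numbered $1,\dots,n$. Rounds after the last phase cost zero.

In an active round, put $b_t=a$ if the last $H+1$ actions, including the current one, all equal $a$. Otherwise put $b_t=\bot$. A *visit* to $a$ is a maximal run of active rounds with $b_t=a$. Action $a$ is *worn* from the start of its $(M+1)$st visit until the phase ends. The state stores the recent actions and the visit counts.

**Costs.** Independently in each phase, draw a hidden action $\chi$. It equals each of $2,\dots,K$ with probability $1/(8K)$, and equals $0$ otherwise. Thus $\Pr(\chi=0)\ge7/8$ and $\Pr(\chi\ne0)\ge1/16$. Define

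$$I_t=\mathbf 1\{b_t=\chi\text{ and }\chi\text{ is not worn}\},\qquad J_t=\mathbf 1\{\chi\ne0\text{ and }\chi\text{ is worn}\}.$$

Also draw an independent copy of the walk of Dekel et al. (2014):

$$W_0=0,\qquad W_t=W_{\rho(t)}+\zeta_t.$$

Here the $\zeta_t$ are independent $N(0,\sigma^2)$ variables, and $\rho(t)$ is obtained by clearing the lowest nonzero binary digit of $t$. Let $\bar W_t$ be $W_t$ clipped to $[-\frac14,\frac14]$. The two plants have costs

$$c_t^{\mathsf A}=\tfrac12+\bar W_t+\tfrac18\mathbf 1\{b_t=\bot\}+\varepsilon\mathbf 1\{b_t\ne1\}-2\varepsilon I_t,\qquad c_t^{\mathsf B}=c_t^{\mathsf A}-2\varepsilon J_t.$$

Both lie in $[0,1]$, because $I_t+J_t\le1$. All randomness is drawn before play.

**Comparators.** In $\mathsf A$, the comparator always plays $1$ and pays $\frac12+\bar W_t$. In $\mathsf B$, it plays $\chi$ throughout each phase, or $1$ if $\chi=0$. It pays $\frac12+\bar W_t-\varepsilon\mathbf 1\{\chi\ne0\}$.

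Whenever $b_t=\chi$, we have $I_t+J_t=1$, whatever the visit counts are. So in either plant, following the comparator from any state gives exactly its costs after at most $H$ rounds. Both comparators are $H$-recoverable.

**Lemma 3.** *Suppose there are $p\le M$ phases, and put $\Gamma'=KM(H+\varepsilon)$. For every learner there is $\nu\in[0,1]$ such that*

$$\mathbb E\,\mathrm{Reg}^{\mathsf A}\ge p\Big(\tfrac13\Gamma'(\nu-\delta)_+-3n\delta\Big),\qquad\mathbb E\,\mathrm{Reg}^{\mathsf B}\ge\varepsilon pn\Big(\tfrac1{25}-2\nu\Big).$$

*Proof.* Each $W_t$ is a sum of at most $\Lambda$ increments. Clipping therefore occurs with probability at most $2Te^{-12.5\Lambda}\le\delta$. We analyze the unclipped games, extending the learner arbitrarily to costs outside $[0,1]$, and then add the coupling error. Let $\nu$ be the average over phases of $\Pr(J_n=1)$ in the unclipped plant $\mathsf A$.

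*Information in a shift.* Suppose two cost rules differ by $2\varepsilon E_t$, where $E_t\in\{0,1\}$ is determined by the actions through round $t$ and $E_0=0$. Given the past and the current action, the observed cost is Gaussian with variance $\sigma^2$ under both rules. Its means differ by $d_t=\pm2\varepsilon(E_t-E_{\rho(t)})$.

The intervals $(\rho(t),t]$ are distinct dyadic intervals, so each round lies in at most $\Lambda$ of them. If $E$ changes at most $2M$ times in total, then

$$v:=\sum_td_t^2/\sigma^2\le8M\varepsilon^2\Lambda/\sigma^2\le10^{-4}/\Lambda.\tag{A.5}$$

*The hidden action cannot be found in $\mathsf A$.* Fix a phase and condition on the earlier history. Let $\mathbb E_a$ denote expectation given $\chi=a$.

The rules for $\chi=a$ and $\chi=0$ differ by $2\varepsilon I_t$, and $I$ changes at most $2M$ times. Under $\chi=a$, the log-likelihood ratio of the transcript is $\sum_td_t\zeta_t/\sigma^2+v/2$. By (A.5), the martingale part exceeds $\frac12$ with probability at most $\exp(-10^4\Lambda/8)\le\delta$. Outside this event, the likelihood ratio is at most $2$. Thus every function $X\ge0$ of the transcript satisfies

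$$\mathbb E_aX\le2\mathbb E_0X+\delta\max X.\tag{A.6}$$

Let $U$ count the active rounds with $b_t\ne1$, and let $U_\bot$ count those with $b_t=\bot$. Let $V$ count visits to actions $2,\dots,K$, excluding the first visit to each. Every counted visit is preceded by its own $H$ active rounds with $b_t=\bot$. Hence $U_\bot\ge HV$ and $U\ge V$. At most $V/M$ of these actions become worn.

Apply (A.6) to the number of rounds with $b_t=a$, and to the indicator that $a$ becomes worn. Sum over $a$ with weights $1/(8K)$, and use $\mathbb E_0X\le\frac87\mathbb EX$. This gives

$$\mathbb E\sum_tI_t\le\tfrac17\mathbb EU+n\delta,\qquad\Pr(J_n=1)\le\frac{2\,\mathbb EV}{7KM}+\delta.\tag{A.7}$$

The regret of the phase is $U_\bot/8+\varepsilon(U-2\sum_tI_t)$. By the first inequality in (A.7), its expectation is at least $\frac18(H+\varepsilon)\mathbb EV-n\delta$. Sum over phases and apply the second inequality. Clipping changes the result by at most $2pn\delta$. This proves the first claim.

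*The plants cannot be distinguished.* The regret in $\mathsf B$ is at least $\varepsilon X$, where

$$X=\sum_{\text{active rounds}}\big(\mathbf 1\{b_t\ne1\}+\mathbf 1\{\chi\ne0\}-2I_t-2J_t\big)\in[-pn,2pn].$$

By (A.7), $\mathbb E^{\mathsf A}X\ge pn(\frac1{16}-2\nu-2\delta)$.

Given the hidden actions, the plants differ by $2\varepsilon J_t$. The sequence $J$ changes at most once per phase, and hence at most $M$ times in total. By (A.5), the KL divergence between the joint laws of the hidden actions and the transcript is at most $10^{-4}/2$. By Pinsker's inequality, their total variation distance is at most $0.005$. Including the clipping error,

$$\mathbb E^{\mathsf B}X\ge pn\big(\tfrac1{16}-0.015-5\delta-2\nu\big)\ge pn\big(\tfrac1{25}-2\nu\big).\qquad∎$$

**Choice of parameters.** Put $\varepsilon'=\varepsilon_\star(S,R)/2$ and $\varepsilon=\varepsilon'/(10^{12}\Lambda^4)$. Since $\Gamma(\varepsilon'/z)\ge z\Gamma(\varepsilon')$ for $z\ge1$, we have

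$$M\ge12(\varepsilon')^{-2},\qquad\Gamma'\ge1000\,\Gamma(\varepsilon').$$

Also $\varepsilon_\star\ge T^{-1/2}$, so $\delta\le\varepsilon/250$ for large $T_0$. At least one condition in (1.4) fails at $\varepsilon'$.

*Case 1: $S\Gamma(\varepsilon')>\varepsilon'T$.* Use $p=\min\{S,\lfloor T/(2H+2)\rfloor\}$ phases, with $n=\lfloor T/p\rfloor-H\ge T/(2p)$.

If $p=S$, then $\varepsilon n<\Gamma(\varepsilon')$. Otherwise $\varepsilon n\le4(H+\varepsilon)$. In both cases $\varepsilon n\le\Gamma'/6$.

Let each phase be of type $\mathsf A$ or $\mathsf B$, independently and with equal probability, and use the corresponding comparator. Apply Lemma 3 to a single phase, conditionally on the past. Its expected regret is at least

$$\tfrac12\Big(2\varepsilon n(\nu-\delta)-3n\delta+\varepsilon n\big(\tfrac1{25}-2\nu\big)\Big)\ge\frac{\varepsilon n}{100}.$$

The total is at least $\varepsilon T/200$.

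*Case 2: $S\Gamma(\varepsilon')\le\varepsilon'T$ and $\min\{S,(\varepsilon')^{-2}\}\Gamma(\varepsilon')>R$.* The first inequality implies $T/S\ge2H+2$. Use $p=\min\{S,M\}$ phases, with $n=\lfloor T/p\rfloor-H\ge T/(2p)$. Then $p\Gamma'\ge1000R$.

The comparator in $\mathsf A$ is static, so $\mathbb E\,\mathrm{Reg}^{\mathsf A}\le R$. Lemma 3 gives $\frac{1000}3R(\nu-\delta)\le R+1$, and hence $\nu\le1/100$. Therefore $\mathbb E\,\mathrm{Reg}^{\mathsf B}\ge\varepsilon T/100$.

In both cases the comparator switches at most $S-1$ times. Some realization of the plant attains the bound on the expectation.

**Analytic classes.** Take $K=2$ and $H=1$. Let $\pi_\theta$ play action $1$ if the first coordinate of $\theta$ is below $\frac12$, and action $2$ otherwise. Represent the comparators above by the parameters $0$ and $e_1$. They satisfy Definition 2 with $L=1$, $r=\frac18$ and $F_t\equiv c_t^*$. Their path length equals their number of switches, so the same proof applies. ∎

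### A.6 Proof of Corollary 1

The upper bounds follow from Theorem 2, with $R$ of order $T^{2/3}$, $T^{4/5}$ and $T^{3/4}$, respectively. The first lower bound is Theorem 3 with $R=\widetilde O(T^{2/3})$.

For the second, suppose the guarantee holds with $\alpha<4/5$. We may assume $\alpha\ge2/3$, so the static regret is $\widetilde O(T^\alpha)$. At $S=\lceil T^{\alpha/2}\rceil$, Theorem 3 gives regret $\widetilde\Omega(T^{1-\alpha/4})$. This exceeds both $T^{2/3+\alpha/6}$ and $T^\alpha$ by a power of $T$, a contradiction.

For the third, take $1/2\le\alpha<3/4$ and $S=\lceil T^{2\alpha/3}\rceil$. Theorem 3 gives $\widetilde\Omega(T^{1-\alpha/3})$. This exceeds both $T^{1/2+\alpha/3}$ and $T^\alpha$ by a power of $T$. ∎

## Appendix B. Supporting Lemmas

Exp3-SIX on $K$ arms starts from the uniform distribution $p_1$ and uses $\eta=\varepsilon/K$. In step $b$ it draws $a_b\sim p_b$ and sets

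$$\hat\ell_b(a)=\frac{\ell_b(a)\mathbf 1\{a=a_b\}}{p_b(a)+\eta},\qquad\tilde p(a)\propto p_b(a)e^{-\eta\hat\ell_b(a)},\qquad p_{b+1}(a)=\Big(1-\frac1{2T}\Big)\tilde p(a)+\frac1{2KT}.$$

We include the argument of Neu (2015), because we need a predictable comparator and all stopping points.

**Lemma 4.** *Suppose $\ell_b\in[0,1]^K$ and $a_b^*$ are determined before $a_b$ is drawn. Let $k_n$ be the number of changes in $a^*_{1:n}$. With probability at least $1-T^{-3}/2$, for all $n\le T$,*

$$\sum_{b\le n}\big(\ell_b(a_b)-\ell_b(a_b^*)\big)\le2\varepsilon n+O\big((1+k_n)K\log(KT)/\varepsilon\big).$$

*Proof.* We have $\langle p_b,\hat\ell_b\rangle=\ell_b(a_b)-\eta\sum_i\hat\ell_b(i)$ and $p_b(i)\hat\ell_b(i)^2\le\hat\ell_b(i)$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we obtain, for every $a$,

$$\ell_b(a_b)-\hat\ell_b(a)\le\frac1\eta\Big(\log\frac{p_{b+1}(a)}{p_b(a)}+\frac1T\Big)+2\eta\sum_i\hat\ell_b(i).$$

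On each constant segment of $a^*$, the logarithms sum to at most $\log(2KT)$.

The inequality $z/(1+z)\le\log(1+z)$ gives $\mathbb E[e^{\eta\hat\ell_b(a)}\mid\text{past}]\le1+\eta\ell_b(a)$. So for any predictable sequence of arms, $\exp(\eta\sum_b(\hat\ell_b-\ell_b))$ along that sequence is a supermartingale. By Ville's inequality, the sum never exceeds $\log(1/\delta')/\eta$, except with probability $\delta'$. Apply this to $a^*$ and to each constant arm, with $\delta'=1/(2(K+1)T^3)$. ∎

**Lemma 5** (Zinkevich, 2003). *Consider projected gradient descent with step size $\eta$ on a closed convex set of Euclidean diameter $D$. For any gradients $g_b$ and points $v_b$ in the set, on any interval of steps,*

$$\sum_b\langle g_b,w_b-v_b\rangle\le\frac{D^2+2D\sum_b\|v_{b+1}-v_b\|_2}{2\eta}+\frac\eta2\sum_b\|g_b\|_2^2.$$

**Lemma 6** (Freedman, 1975). *Suppose martingale differences $\xi_i$ satisfy $|\xi_i|\le b$, and their conditional variances sum to at most $V$. Then*

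$$\Pr\Big(\max_n\Big|\sum_{i\le n}\xi_i\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2V+2bx/3}\Big).$$
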